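# How Far from a Rounding? Sharp Bounds for Integer Least-Squares Matrix Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer matrix with prescribed row and column sums can be obtained by rounding a continuous least-squares solution or by solving the integer problem directly. We determine how different the results can be for a symmetric $n\times n$ model from telecommunication demand forecasting. With unit weights, every integer optimum of the model's network relaxation is entrywise within $\frac13n^{2/3}+1$ of the continuous optimum. We construct forecasts showing that neither the exponent nor the constant $\frac13$ can be improved. With weights in $[1,\kappa]$, the average deviation over any $k$ pairs of entries is at most $\frac13(\kappa^2n^2/k)^{1/3}+\frac12$, and this is asymptotically attained whenever $k\kappa=o(n^2)$. If the integer matrix must be symmetric, with its diagonal and forbidden entries fixed, the worst deviation for unit weights rises to $(\frac13+o(1))n$. The main tool is a sharp inequality for triangle-free graphs.

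---

In *matrix balancing*, a table of estimates is adjusted to agree with known totals. Least-squares adjustment goes back to Deming and Stephan [6], and Schneider and Zenios [13] compare the principal methods. When the entries are counts, the adjusted table should also be integer.

The manuscript [14] studies this problem for forecasts of two-way traffic, which should in addition be symmetric. It shows that a network flow model gives the optimal continuous symmetric forecast. It then considers three integer forecasts: a rounding of the continuous solution, the integer optimum of the network model, and the symmetric integer optimum, which is a perfect $b$-matching. Two of its guarantees have size one. Paired entries of the network optimum differ by at most one, as they do in a rounding, and symmetry can be restored by changing each diagonal entry by at most one.

It is natural to ask whether these guarantees extend to the distances *between* the three forecasts. Does the choice of method affect an individual demand by only a unit or two? We show that it can affect it by much more, and we find the worst case, including its leading constant, for the quadratic objective. Our main upper bound applies to every separable quadratic transportation problem with positive weights and integer totals.

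## 1 The Rounding Gap Problem

The standard problem has $N$ rows and columns in total, a set $\mathcal A$ of allowed cells, real targets $a_{ij}$, and weights $1\le w_{ij}\le\kappa$.

**[MB]:**
$$\text{minimize}\quad F(X)=\sum_{(i,j)\in\mathcal A}w_{ij}(x_{ij}-a_{ij})^2$$
over nonnegative matrices that vanish outside $\mathcal A$ and have prescribed integer row and column sums.

We always assume feasibility. There is then a unique continuous optimum $X^*$, and an integer optimum $Z$ exists by total unimodularity.

The forecasting model of [14] begins with a nonnegative integer $n\times n$ matrix $M$. Its diagonal is held fixed, so we omit diagonal entries unless they are mentioned explicitly. The weights are symmetric, and we set
$$a_{ij}=\tfrac12(m_{ij}+m_{ji}),\qquad b_i=\sum_{j\ne i}m_{ij}.$$
We retain the names of the two formulations in [14]:

- **[RSMB]** is [MB] with these targets, where row $i$ and column $i$ must both sum to $b_i$.
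- **[SMB]** is [RSMB] with the further requirement $X=X^T$.

Under the *zero restriction*, a cell is allowed only if $a_{ij}>0$. Without it, all off-diagonal cells are allowed. Our results cover both versions unless stated otherwise. In either version, $X^*$ is symmetric, so it also solves [SMB] [14, Theorem 2]. A *pair* $\{i,j\}$ consists of the two cells $(i,j)$ and $(j,i)$.

We seek the largest possible values of $\|Z-X^*\|_\infty$ and $\|Y-X^*\|_\infty$, where $Z$ is an integer optimum of [RSMB], $Y$ is an integer optimum of [SMB], and the norm is the largest absolute entry. Note that the same matrix $M$ supplies both the targets and the totals. Our examples for these models must respect this coupling.

## 2 Keeping Within Bounds

### 2.1 A brief review of proximity

Granot and Skorin-Kapov [9] and Hochbaum and Shanthikumar [10] bound the distance between continuous and integer optima for separable quadratic and separable convex objectives, respectively. For totally unimodular constraints, their bound is the number of variables, which is of order $n^2$ here. The theorem of [10] is still the one used in recent work on separable quadratic programs, such as [5].

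An elementary argument does better when the weights are comparable. Optimality of $X^*$ gives $F(Z)-F(X^*)\ge\|Z-X^*\|_2^2$. An unbiased controlled rounding [4] of $X^*$ has expected cost at most $F(X^*)+\kappa n^2/4$. Hence
$$\|Z-X^*\|_2\le\tfrac12\sqrt\kappa\,n. \tag{1}$$
For unit weights, the resulting entrywise bound of order $n$ is the best we know from earlier methods.

The closest work to ours concerns electrical flows. Schild, Rao and Srivastava [12, Example 1.1] describe a graph with $m$ edges, made of parallel paths, in which the unit current between two adjacent nodes has $\ell_1$ norm of order $\sqrt m$. Our example uses the same effect, with dense layers like those in the unit-capacity flow analysis of Even and Tarjan [8].

Our upper bound also uses known ingredients. Measuring the lengths of flow-carrying edges in an ordering of the nodes is an idea used by Karger and Levine [11]. For unit weights, the cycle inequalities (4) below are those describing the Voronoi cell of the lattice of integer flows [3]. The new ingredient, which produces the exact constant, is Lemma 2.

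### 2.2 An inequality for ordered graphs

We begin with a fact about sequences. The interpolation in its proof is a form of the Hopf–Lax formula (see [7]).

**Lemma 1** *Suppose $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in[0,N]$ satisfy $\beta_j-\alpha_i\ge2\sqrt{j-i+1}$ whenever $i\le j$. Then*
$$\sum_{j=1}^m\frac1{\beta_j-\alpha_j}\le N.$$

(Proof.) On the unit square, define
$$h_j(s,t)=\max_{i\le j}\Big(\alpha_i+2\sqrt{t(j-i+s)}\Big).$$
This function is nondecreasing and absolutely continuous in each variable. For each expression inside the maximum, the product of the two partial derivatives is one in the interior of the square. Two different expressions agree only on a set of measure zero. Thus $\partial_sh_j\,\partial_th_j=1$ almost everywhere, and the Cauchy–Schwarz inequality gives
$$1\le\Big(\iint\partial_sh_j\Big)\Big(\iint\partial_th_j\Big).$$
We have $h_j(s,0)\ge\alpha_j$, and the hypothesis gives $h_j(s,1)\le\beta_j$. The second factor is therefore at most $\beta_j-\alpha_j$, so
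$$\frac1{\beta_j-\alpha_j}\le\int_0^1\big(h_j(1,t)-h_j(0,t)\big)\,dt.$$
Since $h_j(1,t)\le h_{j+1}(0,t)$, the right-hand sides add up to at most
$$\int_0^1\big(h_m(1,t)-h_1(0,t)\big)\,dt\le\beta_m-\alpha_1\le N.\qquad∎$$

We combine this with Mantel's theorem: a simple triangle-free graph on $r$ nodes has at most $r^2/4$ edges.

**Lemma 2** *Let $G$ be a simple triangle-free graph on the nodes $1,\dots,N$, and let $\phi_1\le\dots\le\phi_N$ be real numbers. For an edge $e=\{u,v\}$ with $u<v$, put $g_e=\phi_v-\phi_u$ and $\ell_e=v-u$. Then*
$$\Big(\sum_eg_e\Big)^3\le N\Big(\sum_eg_e^2\Big)\Big(\sum_eg_e\ell_e\Big). \tag{2}$$

(Proof.) Number the edges $1,\dots,m$ so that their left endpoints satisfy $u_1\le\dots\le u_m$. Separately sort the right endpoints as $v_1\le\dots\le v_m$. Edge $i$ is then $\{u_i,v_{\pi(i)}\}$ for some permutation $\pi$. Put $\lambda_i=v_i-u_i+1$.

For $i\le j$, at least $j-i+1$ indices $h$ satisfy both $h\ge i$ and $\pi(h)\le j$. The corresponding edges have both endpoints in $[u_i,v_j]$. Mantel's theorem gives $v_j-u_i+1\ge2\sqrt{j-i+1}$. In particular, every $\lambda_i$ is positive. Lemma 1, with $\alpha_i=u_i-1$ and $\beta_i=v_i$, yields
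$$\sum_i1/\lambda_i\le N.$$

Next we compare $\lambda_i$ with the true length $\ell_i$. We have
$$\sum_ig_i(v_{\pi(i)}-v_i)=\sum_{r=1}^{m-1}(v_{r+1}-v_r)\Big(\sum_{i:\ i\le r<\pi(i)}g_i-\sum_{h:\ \pi(h)\le r<h}g_h\Big).$$
For each $r$, the two inner sums have the same number of terms. If $i$ occurs in the first and $h$ in the second, then $u_i\le u_h$ and $v_{\pi(h)}\le v_{\pi(i)}$, so $g_i\ge g_h$. The whole expression is therefore nonnegative. This says that $\sum g_i\lambda_i\le\sum g_i(\ell_i+1)$.

Hölder's inequality now gives
$$\Big(\sum g_i\Big)^3\le\Big(\sum\frac1{\lambda_i}\Big)\Big(\sum g_i^2\Big)\Big(\sum g_i\lambda_i\Big)\le N\Big(\sum g_i^2\Big)\Big(\sum g_i(\ell_i+1)\Big). \tag{3}$$

It remains to remove the $+1$. Replace each node by $t$ consecutive copies with the same value of $\phi$, and each edge by all $t^2$ edges between copies of its endpoints. The new graph is triangle-free, and the copies of edge $e$ have average length $t\ell_e$. Apply (3) to this graph, divide by $t^6$, and let $t\to\infty$. ∎

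As an aside, let $\phi$ be the potential of a unit electrical flow $f$ between two nodes of such a graph, with unit resistances. Then $\sum g_e^2$ is the effective resistance $R$. Each of the $N-1$ cuts in the ordering carries at most one unit, so (2) gives $\|f\|_1^3\le N^2R$.

### 2.3 The network optimum

**Theorem 1** *Let $Z$ be any integer optimum of [MB], and let $S$ be any set of $k\ge1$ cells. Then*
$$\frac1k\sum_{e\in S}|z_e-x^*_e|\le\Big(\frac{\kappa^2N^2}{54\,k}\Big)^{1/3}+\frac12.$$

(Proof.) Form a directed graph whose nodes are the rows and columns. Cell $(i,j)$ gives an arc from row $i$ to column $j$ if $z_{ij}>x^*_{ij}$, and the reverse arc if $z_{ij}<x^*_{ij}$. The underlying graph is simple and bipartite. The numbers $d_e=|z_e-x^*_e|$ form a circulation on it, because the two matrices have the same row and column sums.

Let $C$ be a directed cycle, and let $D$ be the matrix equal to $\operatorname{sign}(z_e-x^*_e)$ on $C$ and zero elsewhere. Then $Z-D$ is feasible and integer, and $X^*+\delta D$ is feasible for small $\delta>0$. Optimality gives
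$$\sum_{e\in C}w_eD_e(z_e-a_e)\le\frac12\sum_{e\in C}w_e,\qquad\sum_{e\in C}w_eD_e(x^*_e-a_e)\ge0.$$
Subtracting, we obtain
$$\sum_{e\in C}w_ed_e\le\frac12\sum_{e\in C}w_e. \tag{4}$$
By cycle decomposition, $\sum w_ef_ed_e\le\frac12\sum w_ef_e$ for every nonnegative circulation $f$.

Let $\chi$ be the indicator vector of $S$. Choose $f$ to minimize $\sum_e(\frac12w_ef_e^2-\chi_ef_e)$ over nonnegative circulations. The Karush–Kuhn–Tucker conditions supply node potentials $\phi$ such that
$$w_ef_e=\max(0,\chi_e+g_e),\qquad\text{where } g_e=\phi_{\text{head}(e)}-\phi_{\text{tail}(e)}. \tag{5}$$
Let $U$ be the set of arcs with $g_e>0$. Since $d$ is a circulation, $\sum d_eg_e=0$. Hence
$$\sum_{e\in S}d_e=\sum_ed_e(\chi_e+g_e)\le\sum_ew_ef_ed_e\le\frac12\sum_ew_ef_e\le\frac k2+\frac12\sum_{e\in U}g_e. \tag{6}$$

We bound the last sum with Lemma 2. On $U$, equation (5) gives $g_e\le\kappa f_e$. Let $S'$ consist of the arcs outside $U$ with $f_e>0$, and put $J=\sum_{e\in S'}f_e$. By (5), we have $S'\subseteq S$ and $-g_e=1-w_ef_e\le1-f_e$ on $S'$. Since $\sum f_eg_e=0$,
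$$\sum_Ug_e^2\le\kappa\sum_Uf_eg_e=\kappa\sum_{S'}f_e(-g_e)\le\kappa\Big(J-\frac{J^2}k\Big).$$

Number the nodes in nondecreasing order of $\phi$. All arcs of $U$ point forward, and every backward arc with positive flow belongs to $S'$. Across each of the $N-1$ cuts of this ordering, forward and backward flow are equal, so the forward flow is at most $J$. An arc $e\in U$ crosses $\ell_e$ of these cuts. Therefore
$$\sum_Ug_e\ell_e\le\kappa NJ.$$
Applying Lemma 2 to the edges in $U$ gives
$$\Big(\sum_Ug_e\Big)^3\le\kappa^2N^2J^2\Big(1-\frac Jk\Big)\le\frac4{27}\kappa^2N^2k^2,$$
since the middle expression is largest over $J\ge0$ at $J=2k/3$. Substitution in (6) proves the theorem. ∎

In particular, for $t>\frac12$, at most $\kappa^2N^2/\big(54(t-\frac12)^3\big)$ cells deviate by $t$ or more.

To specialize to forecasts, we need a description of the integer optimum. The last assertion of the next lemma is the quadratic case of Theorem 5 of [14], whose proof is sketched there.

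**Lemma 3** *Let $Z$ be an integer optimum of [RSMB]. There are real numbers $\theta_i$ such that, for every allowed pair, both $z_{ij}$ and $z_{ji}$ minimize*
$$\psi_{ij}(t)=w_{ij}(t-a_{ij})^2-(\theta_i+\theta_j)t$$
*over the nonnegative integers. In particular, $|z_{ij}-z_{ji}|\le1$.*

(Proof.) The optimality conditions for integer convex-cost flows [1, Chapter 14] give multipliers $\rho_i,\gamma_j$ such that each $z_{ij}$ minimizes $w_{ij}(t-a_{ij})^2-(\rho_i+\gamma_j)t$ over the nonnegative integers. The matrix $Z^T$ has the same cost and the same row and column sums as $Z$. It therefore gives the same value to the sum of these functions, and must also minimize each of them.

Thus $z_{ij}$ and $z_{ji}$ both minimize the function for $(i,j)$ and the function for $(j,i)$. Average these two functions, taking $\theta_i=(\rho_i+\gamma_i)/2$. Strict convexity gives the last assertion. ∎

**Corollary 1** *Let $Z$ be any integer optimum of [RSMB]. The average of $|z_e-x^*_e|$ over the cells of any $k$ pairs is at most $\frac13(\kappa^2n^2/k)^{1/3}+\frac12$. Moreover,*
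$$\|Z-X^*\|_\infty\le\tfrac13(\kappa n)^{2/3}+1.$$

(Proof.) Apply Theorem 1 with $N=2n$ to $2k$ cells. For the second claim, take $k=1$. By Lemma 3 and the symmetry of $X^*$, each deviation in a pair exceeds their average by at most $\frac12$. ∎

When the symmetric rounding procedure of [14] starts from $Z$, it gives each pair one of the values $z_{ij},z_{ji}$. Its output therefore obeys the same entrywise bound.

## 3 Stretching Things Out

We now show that Corollary 1 is asymptotically exact in all three parameters.

**Theorem 2** *Let $k=k(n)$ be a positive integer and let $\kappa=\kappa(n)\ge1$, with $k\kappa=o(n^2)$. For all large $n$, there are a nonnegative integer $n\times n$ matrix $M$, symmetric weights in $[1,\kappa]$, and a set $S$ of $k$ pairs with the following properties, both with and without the zero restriction:*

1. *[RSMB] has a unique integer optimum $Z$, and $Z$ is symmetric.*
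2. *The deviations on $S$ satisfy*
$$\frac1k\sum_{e\in S}(z_e-x^*_e)\ge\Big(\frac13-o(1)\Big)\Big(\frac{\kappa^2n^2}k\Big)^{1/3}.$$

Some restriction on $k\kappa$ is necessary. When $k\kappa/n^2\to\infty$, inequality (1) gives a bound of smaller order.

The proof has two parts. We first build a network in which many rounding errors of size $\frac12$ accumulate on $S$. We then find a forecast that produces exactly those errors.

### 3.1 A layered network

We may assume that $\kappa$ is rational, by decreasing it by a factor $1-o(1)$ while keeping it at least one. Put
$$q=\lceil2(k\kappa n)^{1/3}\rceil.$$
The hypothesis implies $q\to\infty$, $q=o(n)$, and $k=o(q^2)$. Let $L$ be the largest even integer with $(L+2)q\le n-2\sqrt{nq}$. Then $L\sim n/q$.

Divide the $n$ nodes into layers $V_0,\dots,V_{L+1}$ of size $q$ and a last layer $P=V_{L+2}$ of size $p$. Note that $p\ge2\sqrt{nq}\ge2q$. Define a connected graph $G$ with the following edges:

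- for $0\le j\le L+1$, the set $E_j$ of all pairs joining $V_j$ to $V_{j+1}$;
- all pairs inside $P$;
- a set $S$ of $k$ pairs chosen among $\lceil\sqrt{2k}\rceil+1$ nodes of $V_0$.

Each node meets at most $\lceil\sqrt{2k}\rceil\le2\sqrt k$ edges of $S$. Give weight $\kappa$ to $E_1,\dots,E_L$ and weight one to every other pair. The intended rounding errors are
$$\varepsilon_e=\tfrac12(-1)^{j+1}\quad\text{for }e\in E_j,\ 1\le j\le L,$$
with $\varepsilon_e=0$ on the other edges. Since $L$ is even, $\sum_e\varepsilon_e=0$.

Let $\mathcal K$ be the space of real vectors on the edges of $G$ whose sum at every node is zero. Let $\Pi$ be the orthogonal projection onto $\mathcal K$ for the inner product $\langle y,y'\rangle=\sum w_ey_ey'_e$, and let $\|\cdot\|_w$ be the associated norm.

**Proposition 1** $\displaystyle\frac1k\sum_{e\in S}(\Pi\varepsilon)_e\ge\Big(\frac13-o(1)\Big)\Big(\frac{\kappa^2n^2}k\Big)^{1/3}.$

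(Proof.) Let $\chi$ be the indicator vector of $S$, and let $y\in\mathcal K$. Adding the node equations over $V_0,V_1,\dots$ in turn gives
$$\sum_{e\in E_j}y_e=2(-1)^{j+1}\langle\chi,y\rangle.$$
Hence $\langle\varepsilon,y\rangle=\kappa L\langle\chi,y\rangle$ for all $y\in\mathcal K$, which means $\Pi\varepsilon=\kappa L\,\Pi\chi$. If $y\in\mathcal K$ equals one on $S$, the Cauchy–Schwarz inequality gives
$$\sum_{e\in S}(\Pi\varepsilon)_e=\kappa L\|\Pi\chi\|_w^2\ge\frac{\kappa Lk^2}{\|y\|_w^2}. \tag{7}$$

We choose the following vector $y$.

| Edges | Value of $y$ |
|---|---|
| $S$ | $1$ |
| edges of $E_0$ at $u\in V_0$ | $-\deg_S(u)/q$ |
| $E_j$, $1\le j\le L$ | $(-1)^{j+1}\,2k/q^2$ |
| $E_{L+1}$ | $2k/(qp)$ |
| pairs inside $P$ | $-2k/(p(p-1))$ |

Its sum at every node is zero, and
$$\|y\|_w^2=k+\frac1q\sum_u\deg_S(u)^2+\frac{4\kappa Lk^2}{q^2}+\frac{4k^2}{qp}+\frac{2k^2}{p(p-1)}.$$
The second term is at most $4k^{3/2}/q=o(k)$. The last two are $O(k^2/q^2)=o(k)$. The third is asymptotic to $4\kappa nk^2/q^3\sim k/2$. Thus $\|y\|_w^2\sim3k/2$.

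By (7), the required average is at least $(\frac23-o(1))\kappa L$. Finally, $\kappa L\sim\frac12(\kappa^2n^2/k)^{1/3}$. ∎

### 3.2 From the network to a forecast

For any real numbers $\theta_i$, replacing the targets by
$$a_{ij}+(\theta_i+\theta_j)/w_{ij} \tag{8}$$
changes the objective of [RSMB] only by a constant on its feasible set. We call this *shifting by $\theta$*. Shifts will certify both optima.

(Proof of Theorem 2.) Since $\varepsilon-\Pi\varepsilon$ is orthogonal to $\mathcal K$, there are numbers $\sigma_i$ such that
$$(\varepsilon-\Pi\varepsilon)_{ij}=(\sigma_i+\sigma_j)/w_{ij}$$
on every edge of $G$.

Let $A$ be the sum of $\sum_{e\ni i}1/w_e$ over the nodes $i\in P$, and let $B$ be the same sum over the other nodes. Then
$$B<2nq+pq\le p(p-1)+pq=A.$$
Put $\tau_i=-KB$ on $P$ and $\tau_i=KA$ elsewhere. Choose the positive integer $K$ so that every $\tau_i/w_{ij}$ is an integer and $K(A-B)\ge2\max_i|\sigma_i|$. Then
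$$\sum_{\{i,j\}\in G}\frac{\tau_i+\tau_j}{w_{ij}}=-KBA+KAB=0.$$
Every non-edge has an endpoint outside $P$, so
$$\tau_i+\tau_j\ge K(A-B)\ge\sigma_i+\sigma_j\quad\text{on non-edges}. \tag{9}$$

*The forecast.* On the edges, put $\eta_{ij}=-\varepsilon_{ij}+(\tau_i+\tau_j)/w_{ij}$. The numbers $2\eta_{ij}$ are integers with total zero. Split each arbitrarily into integers, $2\eta_{ij}=\mu_{ij}+\mu_{ji}$. The row sums of $\mu$ then have total zero. By transferring units between $\mu_{ij}$ and $\mu_{ji}$ along a spanning tree, starting from its leaves, we can make every row sum zero.

Choose an integer $C$ larger than every $|\mu_{ij}|$ and every $|(\Pi\varepsilon)_{ij}|$. Set $m_{ij}=C+\mu_{ij}$ on edges, $m_{ij}=0$ on non-edges, and $m_{ii}=1$. Then $b_i=C\deg_G(i)$. The targets are $C+\eta_{ij}$ on edges and zero on non-edges.

Let $Z$ equal $C$ on edges and zero elsewhere, and let $X=Z-\Pi\varepsilon$. Both are symmetric and feasible. It suffices to prove their optimality without the zero restriction, since both satisfy that restriction.

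*The continuous optimum.* Shift by $\sigma-\tau$. On an edge, the new target is $C-(\Pi\varepsilon)_{ij}=x_{ij}$. On a non-edge, it is nonpositive by (9). Every entry of $X$ is thus the nonnegative real number nearest its new target. Hence $X^*=X$.

*The integer optimum.* Shift instead by $-\tau$. The new targets are $C-\varepsilon_{ij}$ on edges and are negative on non-edges. Every entry of $Z$ is a nonnegative integer nearest its new target. Therefore $Z$ is optimal, and any other integer optimum has the same property.

Such an optimum agrees with $Z$ outside $E_1,\dots,E_L$. On $E_j$, its entries are $C$ or $C+(-1)^j$. Suppose it agrees with $Z$ on $E_{j-1}$. In a row or column indexed by $V_j$, all differences from $Z$ then have the same sign and add to zero, so they vanish. Induction on $j$ proves uniqueness.

We have $Z-X^*=\Pi\varepsilon$, and Proposition 1 completes the proof. ∎

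Since $Z$ is symmetric, it is also the unique integer optimum of [SMB]. With $k=\kappa=1$, every rounding of $X^*$ therefore misses the best integer forecast by $(\frac13-o(1))n^{2/3}$ in some entry.

### 3.3 The standard problem revisited

Theorem 1 is also asymptotically sharp for a single cell of [MB] with unit weights. Modify the network by taking $L$ odd and making $V_0$ and $V_{L+2}$ single nodes, joined by the one edge of $S$. This graph is bipartite. Regard its two sides as rows and columns, and each edge as one allowed cell.

Use the targets $C-\varepsilon$, for a large integer $C$, and the totals of the matrix $Z$ that equals $C$ on every edge. Again $Z$ is an integer optimum and $X^*=Z-\Pi\varepsilon$. The node equations now give $\Pi\varepsilon=\frac L2\Pi\chi$.

Take $y=1$ on $S$, $y=-1/q$ on $E_0\cup E_{L+1}$, and $y=(-1)^{j+1}/q^2$ on the other $E_j$. As in (7), the deviation on $S$ is at least
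$$\frac{L/2}{1+2/q+L/q^2}.$$
With $L\sim q^2/2$ and $N=(L+1)q+2$, this is asymptotic to $q^2/6\sim(N^2/54)^{1/3}$.

## 4 Insisting on Symmetry

When the network optimum is not symmetric, parity can push the symmetric optimum farther away. We bound the additional distance by the familiar method of correcting a rounded flow along alternating trails, as in Anstee [2]. Corollary 1 then relates the result to $X^*$.

**Theorem 3** *If $n\ge3$ and [SMB] has an integer solution, then every integer optimum $Y$ satisfies*
$$\|Y-X^*\|_\infty\le\frac n3+\frac13(\kappa n)^{2/3}+1.$$

(Proof.) Let $Z$ be an integer optimum of [RSMB]. Consider the graph of pairs with $z_{ij}\ne z_{ji}$. These entries differ by one, and corresponding row and column sums agree, so every degree is even.

In each component with an edge, follow an Euler tour and assign to its pairs alternately the smaller and the larger of their two values. Leave the other pairs as they are. This gives a symmetric integer matrix $W$. Its row sums equal $b_i$, except that the starting node of each odd tour is short by one. There are $c\le n/3$ such nodes.

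Regard $\Delta=Y-W$ as a vector on pairs. Among integer vectors that lie coordinatewise between $0$ and $\Delta$ and have zero sum at every node, choose $R$ with largest $\ell_1$ norm. We claim that
$$|\Delta_e-R_e|\le c\quad\text{for every pair }e. \tag{10}$$

To see this, take $|\Delta_e-R_e|$ copies of each pair, labelled with the sign of $\Delta_e$. At each node, match positive ends with negative ends. Exactly $c$ ends remain unmatched. The copies thus split into $c/2$ open alternating trails and possibly some closed ones. A closed alternating trail could be added to $R$, so none exists. If an open trail used a pair three times, it would use it twice in the same direction. The portion from the start of the first such use to the start of the second would be a closed alternating trail. Each trail therefore uses each pair at most twice, which proves (10).

The matrix $Y-R$ is feasible for [SMB] and lies coordinatewise between $W$ and $Y$. On the feasible set of [SMB], the objective is $2\sum_e\psi_e$ plus a constant, with $\psi_e$ as in Lemma 3. Since $W_e$ minimizes $\psi_e$ over the nonnegative integers,
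$$\psi_e(Y_e-R_e)\le\psi_e(Y_e).$$
By strict convexity, this inequality is strict if $|\Delta_e|\ge2$ and $R_e\ne0$. Optimality of $Y$ therefore forces $R_e=0$ whenever $|\Delta_e|\ge2$.

By (10), $\|Y-W\|_\infty\le\max(1,c)\le n/3$. Each $W_{ij}$ is one of $z_{ij},z_{ji}$, so Corollary 1 finishes the proof. ∎

The coefficient of $n$ is sharp. The next example also shows that the diagonal changes used in [14] cannot, in general, be confined to a few entries if the forecast is to stay near $X^*$.

**Theorem 4** *Let $n\ge7$ and $c=\lfloor(n-4)/3\rfloor$. There is a nonnegative integer $n\times n$ matrix $M$ with the following properties, for unit weights and under the zero restriction:*

1. *[SMB] has exactly one integer solution $Y$, and $\|Y-X^*\|_\infty\ge c$.*
2. *Suppose a symmetric nonnegative integer matrix has the full row sums of $M$ and obeys the zero restriction. If the absolute changes to the diagonal add up to $d$, then some off-diagonal entry differs from $X^*$ by at least $c-d$.*

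(Proof.) Use nodes $h,s,s',s''$ and triples $\alpha_i,\beta_i,\gamma_i$ for $1\le i\le c$. Any remaining nodes are isolated. All diagonal entries are one, and the nonzero off-diagonal entries are
$$m_{\alpha_i\beta_i}=m_{\beta_i\gamma_i}=m_{\gamma_i\alpha_i}=m_{h\alpha_i}=1,$$
$$m_{sh}=4c,\qquad m_{s's}=m_{s''s}=2c,\qquad m_{s's''}=m_{s''s'}=1.$$

The feasible points of [SMB] are parametrized by $y_i=x_{h\alpha_i}\in[0,1]$. Writing $t=x_{hs}=c-\sum y_i$, the row equations give
$$x_{\alpha_i\beta_i}=x_{\alpha_i\gamma_i}=\frac{1-y_i}2,\qquad x_{\beta_i\gamma_i}=\frac{1+y_i}2,$$
$$x_{ss'}=x_{ss''}=2c-\frac t2,\qquad x_{s's''}=1+\frac t2.$$
Half of the objective is
$$\sum_i\Big[\big(y_i-\tfrac12\big)^2+\tfrac34y_i^2\Big]+\tfrac32(t-2c)^2+\tfrac14t^2.$$
At $y=0$, its derivative in each $y_i$ is $\frac52c-1>0$. Hence $X^*$ has $y=0$ and $t=c$. The only integer point has every $y_i=1$ and $t=0$. This proves the first claim.

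For the second, suppose the diagonal changes in $d_1$ of the triples, and changes at $h$ by $d_2$ in absolute value. Then $d_1+d_2\le d$. Each unchanged triple still forces $y_i=1$, so
$$x_{hs}\le(c+d_2)-(c-d_1)\le d.$$
Since $x^*_{hs}=c$, the claim follows. ∎

## 5 Conclusions

Table 1 summarizes the worst cases for the quadratic forecasting model with unit weights and the zero restriction.

| Requirement added to [RSMB] | Largest entrywise change in the optimum |
|---|---|
| symmetry | $0$, by [14] |
| integrality | $(\frac13+o(1))\,n^{2/3}$ |
| integrality and symmetry, when feasible | $(\frac13+o(1))\,n$ |

Table 1: Worst-case distance from the continuous optimum.

The second line also determines how much of the objective must be linearized when the integer network problem is solved starting from $X^*$. A window of radius $\frac13n^{2/3}+1$ around each entry contains every integer optimum. No uniform window that is smaller by a constant factor always contains one.

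Two questions remain. The example in Theorem 4 depends on forbidden entries. Without the zero restriction, our results place the last line of Table 1 only between $(\frac13-o(1))n^{2/3}$ and $(\frac13+o(1))n$. We also do not know whether the $n^{2/3}$ term in Theorem 3 is needed for unit weights.
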